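# Non-expansive link functions in integer-valued GARCH models: a sharp threshold for consistent estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the nonparametric Poisson INGARCH(1,1) model with bounded intensities and a link function that has Lipschitz constant $L_1$ in the hidden intensity. We show that consistent estimation is possible up to and including $L_1=1$, and no further. For $L_1\le1$, a least squares estimator has in-sample risk $O(n^{-2/3}(\log n)^{4/3})$ without any stationarity or mixing assumption, and it is consistent in the stationary $L_2$ loss for every stationary ergodic process. For every $L_1>1$, we construct two stationary ergodic processes with different link functions and the same law of the counts. For $1\le L_1\le2$, we determine the minimax in-sample risk up to a factor $\log n$. At $L_1=1$ it is at least of order $(\log n/(n\log\log n))^{2/3}$, so the rate $n^{-2/3}$ itself is unattainable there.

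## 1. Introduction

Series of counts, such as weekly numbers of claims or of new cases of a disease, are often described through a hidden intensity. In the INGARCH(1,1) model, the count $Y_t$ is conditionally Poisson with mean $\lambda_t$, and $\lambda_{t+1}=m(\lambda_t,Y_t)$. The task is to recover the link function $m$ from the counts alone.

Linear link functions were studied by Ferland et al. (2006) and Fokianos et al. (2009). Neumann (2011) proved ergodicity for general $m$ whose Lipschitz constants, $L_1$ in the intensity and $L_2$ in the count, satisfy $L_1+L_2<1$. Doukhan and Neumann (2019) obtained mixing results with contraction in the intensity only. For bounded $m$ with $L_1+L_2<1$, Wechsung and Neumann (2022) showed that a least squares estimator has squared loss $O_{\mathbb P}(n^{-2/3}(\log n)^2)$. They treat the fading influence of past intensities as a precondition for estimation.

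Neighbouring work makes similar assumptions. The rates of Meister and Kreiß (2016) and of Deng et al. (2026) for nonparametric GARCH models rest on contraction in the hidden variable. The identifiability theory of Douc et al. (2021) assumes that the hidden variable is a function of past observations. Dogariu et al. (2025) predict marginally stable deterministic systems, using approximations whose dimension grows polynomially with the time horizon.

Here we determine how far the contraction hypothesis of Wechsung and Neumann can be relaxed. No restriction on $L_2$ is needed, and their rate persists at $L_1=1$ for the in-sample loss, although the process may then never forget its past. The reason is that linear interpolation of a non-expansive map on a grid of mesh $\delta$ moves its orbits by at most $\delta$, for all time.

Three constructions show that little more is possible. For any $L_1>1$ the link function is not identifiable. At $L_1=1$ the minimax in-sample risk contains a logarithmic factor. For $1<L_1\le 2$ that risk is at least of order $(L_1-1)/\log n$.

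Sections 2 and 3 state the results, and Section 4 lists what remains open. Sections 5 and 6 contain the proofs.

## 2. Assumptions and main results

**Definition 2.1.** Let $\mathbb N=\{0,1,\dots\}$, $M>0$, $L_1\ge0$ and $L_2>0$. The class $\mathcal G=\mathcal G(M,L_1,L_2)$ consists of all $g\colon[0,M]\times\mathbb N\to[0,M]$ with
$$|g(\lambda,y)-g(\lambda',y')|\le L_1|\lambda-\lambda'|+L_2|y-y'|.$$
An *INGARCH(1,1) process with link function* $m\in\mathcal G$ is a process $\{(\lambda_t,Y_t)\}_{t\in\mathbb N}$ with an arbitrarily distributed $\lambda_0\in[0,M]$ and
$$Y_t\mid\mathcal F_{t-1}\sim\mathrm{Poiss}(\lambda_t),\qquad\lambda_{t+1}=m(\lambda_t,Y_t),$$
where $\mathcal F_{t-1}=\sigma(\lambda_0,Y_0,\dots,Y_{t-1})$.

This is the model of Wechsung and Neumann without the condition $L_1+L_2<1$. For $L_2\ge M$ the dependence on the count is unrestricted. Since the initial value need not be forgotten, we fit it together with the link function.

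**Definition 2.2.** For $g\in\mathcal G$ and $z\in[0,M]$, put $\lambda_0(g,z)=z$ and $\lambda_{t+1}(g,z)=g(\lambda_t(g,z),Y_t)$. A *least squares estimator* $(\hat m_n,\hat z_n)$ is any minimizer of
$$\sum_{t=0}^n\big(Y_t-\lambda_t(g,z)\big)^2$$
over $\mathcal G\times[0,M]$. We write $\hat\lambda_t=\lambda_t(\hat m_n,\hat z_n)$.

A minimizer exists by the Arzelà–Ascoli theorem. It is measurable because the sample space is countable. We use the in-sample loss and, for a stationary process with marginal law $\pi$, the loss of Wechsung and Neumann:
$$\mathcal L_n(g,m)=\frac1n\sum_{t=0}^{n-1}(g-m)^2(\lambda_t,Y_t),\qquad\mathcal L_\pi(g,m)=\int(g-m)^2\,d\pi.$$
Our assumptions are the following.

* **(A1)** The data come from an INGARCH(1,1) process with link function $m\in\mathcal G(M,L_1,L_2)$, and $\hat m_n$ is a least squares estimator over this class.
* **(A2)** The process $\{(\lambda_t,Y_t)\}$ is stationary and ergodic, with marginal law $\pi$.

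Throughout,
$$b_n=\frac{\log n}{\log\log n},\qquad r_n=\Big(\frac{b_n\log n}{n}\Big)^{2/3}.$$

**Theorem 2.3.** *Suppose (A1) holds with $L_1\le2$. There are $C$ and $n_0$, depending only on $M$, such that for $n\ge n_0$*
$$\mathbb E\,\mathcal L_n(\hat m_n,m)+\frac1n\sum_{t=0}^n\mathbb E(\hat\lambda_t-\lambda_t)^2\le C\{(L_1-1)_++r_n\}.$$

**Theorem 2.4.** *Let $M,L_2>0$.*

*(i) Suppose (A1) and (A2) hold with $L_1\le1$. Then $\mathbb E\,\mathcal L_\pi(\hat m_n,m)\to0$. If moreover $m\in\mathcal G(M,\rho,L_2)$ for some $\rho<1$, then $\mathbb E\,\mathcal L_\pi(\hat m_n,m)=O(r_n)$.*

*(ii) Let $L_1>1$. There are two processes satisfying (A2), with link functions $m_+,m_-\in\mathcal G(M,L_1,L_2)$, that have the same $\pi$ and the same law of $\{Y_t\}_{t\in\mathbb N}$, while $\mathcal L_\pi(m_+,m_-)>0$.*

*Hence an estimator that is $\mathcal L_\pi$-consistent for every stationary ergodic process with link function in $\mathcal G(M,L_1,L_2)$ exists if and only if $L_1\le1$.*

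With $L_1=1$ and $L_2=M$, the estimator uses no input other than $M$. By part (i), it has risk $O(r_n)=o(n^{-2/3}(\log n)^2)$ for every process covered by Wechsung and Neumann, without knowing the contraction constants.

## 3. Minimax rates

Define
$$R_n(L_1)=\inf_{\tilde m_n}\ \sup\ \mathbb E\,\mathcal L_n(\tilde m_n,m).$$
The infimum is over all $\mathcal G$-valued functions of $Y_0,\dots,Y_n$. The supremum is over all $m\in\mathcal G=\mathcal G(M,L_1,L_2)$ and all laws of $\lambda_0$.

**Theorem 3.1.** *Let $M,L_2>0$. There are $c,C>0$ and $n_0$, depending only on $M$ and $L_2$, such that for all $n\ge n_0$ and all $L_1\in[1,2]$*
$$c\Big\{\frac{L_1-1}{\log n}+\Big(\frac{b_n}{n}\Big)^{2/3}\Big\}\le R_n(L_1)\le C\Big\{(L_1-1)+\Big(\frac{b_n\log n}{n}\Big)^{2/3}\Big\}.$$

Least squares is therefore minimax up to a factor $\log n$, uniformly in $L_1\in[1,2]$, and up to a factor $(\log n)^{2/3}$ at $L_1=1$. The theorem also locates the transition: for $\alpha>0$,
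$$R_n(1+n^{-\alpha})=n^{-\min(\alpha,\,2/3)+o(1)}.$$

The factor $b_n$ is the order of the largest count in the sample. A bound on that count also enters the entropy estimate of Wechsung and Neumann. It might look like an artefact there, because large counts are rare and carry little weight in the loss. At $L_1=1$, however, a rare count can reverse a small component of the intensity, and the reversal persists. Our construction uses this to make the behaviour of $m$ at the values $y=2,3,\dots$ conceal its behaviour at $y=1$.

## 4. Conclusion

For bounded Lipschitz link functions, the condition for consistent estimation is non-expansion in the intensity. Fading memory is not required.

Several questions remain. We have not closed the logarithmic gaps in Theorem 3.1. When the Lipschitz constant of the true link function is exactly one, we obtain a rate for $\mathcal L_n$ but only consistency for $\mathcal L_\pi$. Our lower bounds concern $L_1\ge1$, so they do not decide the optimality conjecture of Wechsung and Neumann for a fixed contractive class. Finally, Lemma 5.2 below uses the order of the real line, and we make no claim for several lagged intensities.

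## 5. Proofs of the main results

The lemmas of this section are proved in Section 6. We take $n$ to be large, and $c,C$ are positive constants that may change from line to line.

**Definition 5.1.**

(i) $p_\lambda(y)=e^{-\lambda}\lambda^y/y!$, $\ \xi_t=Y_t-\lambda_t$ and $\eta=(L_1-1)_+$. The Euclidean inner product and norm on $\mathbb R^{n+1}$ are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$.

(ii) $B_n$ is the least integer $B$ with $\sum_{y\ge B}p_M(y)\le n^{-2}$, and $\Omega_n=\{\max_{t\le n}Y_t<B_n\}$. The sum is at most $M^B/B!$, so $B_n=O(b_n)$. Also $\mathbb P(\Omega_n^c)\le2/n$.

(iii) A *predictor* is a sequence $f=(f_0,\dots,f_n)$ of functions $f_t\colon\mathbb N^t\to[0,M]$, evaluated at $(Y_0,\dots,Y_{t-1})$.

(iv) $a=\min(M/2,\,1/100)$, $\ D=\min(a/100,\,L_2/2)$ and $\mathbb I=[a-D,a+D]$.

All link functions in our constructions take values in $\mathbb I$. Since $2D\le L_2$, such a function belongs to $\mathcal G$ as soon as it is $L_1$-Lipschitz in its first argument.

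### Proof of Theorem 2.3

Without contraction, a uniform error $\delta$ in the link function can produce an error $t\delta$ after $t$ steps. Interpolation errors do not add up in this way.

**Lemma 5.2.** *Let $g\colon[0,M]\to[0,M]$ be $L$-Lipschitz, and let $\bar g$ be its linear interpolant at the multiples of $\delta=M/K$, where $K\ge1$ is an integer. Then for all $x,x'\in[0,M]$*
$$|g(x)-\bar g(x')|\le L\max\{|x-x'|,\delta\}.$$

**Lemma 5.3.** *Let $L_1\le2$. For each integer $K\ge1$ there is a non-random set $F_K$ of predictors with*
$$\log\#F_K\le C(KB_n\log n+n\eta)$$
*and the following property. At every point of $\Omega_n$ and for every $(g,z)\in\mathcal G\times[0,M]$, some $f\in F_K$ satisfies $\max_{t\le n}|f_t-\lambda_t(g,z)|\le6M/K$.*

We chain over these sets. Covers by predictable sequences, and their combination with a quadratic offset, are taken from Rakhlin et al. (2015) and Rakhlin and Sridharan (2014).

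Let $\omega>0$. Let $\mathcal D$ be a finite family of sequences $d$ such that $d_t$ is $\mathcal F_{t-1}$-measurable and $|d_t|\le1/\omega$. Since $e^x-1-x\le x^2$ for $|x|\le1$, we have $\mathbb E[e^{\omega d_t\xi_t}\mid\mathcal F_{t-1}]\le e^{M\omega^2d_t^2}$. Iterating and applying Jensen's inequality gives
$$\mathbb E\max_{d\in\mathcal D}\big(\langle\xi,d\rangle-\omega M\|d\|^2\big)_+\le\omega^{-1}\log(1+\#\mathcal D).\tag{1}$$

Choose $\ell$ with $2^\ell\le(n/(B_n\log n))^{1/3}<2^{\ell+1}$. For $0\le i\le\ell$ put $\delta_i=M2^{-\ell-i}$ and $F^{(i)}=F_{2^{\ell+i}}$. With $H=n(\eta+r_n)$,
$$\log\#F^{(i)}\le C2^iH,\qquad n\delta_0^2+n\delta_\ell\le CH.$$
Let $\mathcal D_0=\{f-\lambda:f\in F^{(0)}\}$ and $\omega_0=1/(8M)$. For $1\le i\le\ell$, let $\mathcal D_i$ consist of the differences $f-f'$ with $f\in F^{(i)}$ and $f'\in F^{(i-1)}$, truncated coordinatewise at $\pm18\delta_i$. Put $\omega_i=2^{3i/2}/(18M)$, so that $18\delta_i\omega_i\le1$. Write $\Xi_i$ for the maximum in (1) belonging to $(\mathcal D_i,\omega_i)$. Then $\mathbb E\,\Xi_i\le C2^{-i/2}H$.

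On $\Omega_n$, choose $f^{(i)}\in F^{(i)}$ within $6\delta_i$ of $\hat\lambda$ in every coordinate. The truncation does not alter $f^{(i)}-f^{(i-1)}$. As $(m,\lambda_0)$ is a candidate in Definition 2.2, we have $\frac12\|\hat\lambda-\lambda\|^2\le\langle\xi,\hat\lambda-\lambda\rangle$. Telescoping yields
$$\tfrac12\|\hat\lambda-\lambda\|^2\le\tfrac18\|f^{(0)}-\lambda\|^2+\sum_{i=0}^\ell\Xi_i+18(n+1)\delta_0^2\sum_{i=1}^\ell2^{-i/2}+6\delta_\ell\sum_{t=0}^n|\xi_t|.$$
The first term on the right is at most $\frac14\|\hat\lambda-\lambda\|^2+9(n+1)\delta_0^2$. Off $\Omega_n$ we use $\|\hat\lambda-\lambda\|^2\le(n+1)M^2$. Hence $\mathbb E\|\hat\lambda-\lambda\|^2\le CH$. Finally,
$$|(\hat m_n-m)(\lambda_t,Y_t)|\le L_1|\lambda_t-\hat\lambda_t|+|\hat\lambda_{t+1}-\lambda_{t+1}|,$$
so $n\mathcal L_n(\hat m_n,m)\le9\|\hat\lambda-\lambda\|^2$. ∎

### Proof of Theorem 2.4

*Part (i).* For every $B$, the class $\mathcal G$ is totally bounded in the uniform norm on $[0,M]\times\{0,\dots,B\}$. Apply the ergodic theorem to finite nets and to $\mathbf 1\{Y_t>B\}$, and let $B\to\infty$. This gives $\sup_{g\in\mathcal G}|\mathcal L_n(g,m)-\mathcal L_\pi(g,m)|\to0$ almost surely, and hence in mean. Theorem 2.3 now proves the first claim. The second follows from Theorem 2.3 and the next lemma.

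**Lemma 5.4.** *Let $L_1\le1$, and let the process be stationary with $m\in\mathcal G(M,\rho,L_2)$ for some $\rho<1$. Then*
$$\mathbb E\sup_{g\in\mathcal G}\{\mathcal L_\pi(g,m)-16\,\mathcal L_n(g,m)\}=O(r_n).$$

*Part (ii).* We use the posterior matching principle of Shayevitz and Feder (2011). After each count, the posterior law of the hidden variable is mapped back to a uniform law. This can be done increasingly or decreasingly, the second choice being one of the variants in their Corollary III.1. On a fixed interval, the slopes of these maps are unbounded in $y$. We therefore use a sequence of shrinking intervals, which spreads the expansion required by a large count over many steps.

Let $\gamma=\sqrt{L_1}>1$, and let $\varepsilon>0$ be small. For $k,y\in\mathbb N$ and $u\in[0,1]$ put
$$\psi_k(u)=a+\gamma^{-k}(D-\varepsilon+\varepsilon u),\qquad I_k=\psi_k([0,1]),\qquad F_{k,y}(u)=\frac{\int_0^up_{\psi_k(v)}(y)\,dv}{\int_0^1p_{\psi_k(v)}(y)\,dv}.$$
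With $k'=\max(k-1,y)$, define
$$m_+(\psi_k(u),y)=\psi_{k'}\big(F_{k,y}(u)\big),\qquad m_-(\psi_k(u),y)=\psi_{k'}\big(1-F_{k,y}(u)\big).$$

*Lipschitz constants.* The function $v\mapsto\log p_{\psi_k(v)}(y)$ is $w$-Lipschitz with $w=\varepsilon\gamma^{-k}(1+y/a)$. Hence
$$F_{k,y}'(u)\le\Big(\int_0^1e^{-w|v-u|}\,dv\Big)^{-1}\le\frac{w}{1-e^{-w}}\le1+w.$$
On $I_k$, the absolute slope of $m_\pm(\cdot,y)$ is thus at most
$$\gamma^{k-k'}(1+w)\le\gamma+\varepsilon\sup_{y}\gamma^{-y}(1+y/a).$$
Now let $k<l$ and $\Delta=\gamma^{-k}-\gamma^{-l}\ge(1-1/\gamma)\gamma^{-k}$. A point of $I_k$ and a point of $I_l$ are at least $D\Delta-\varepsilon\gamma^{-k}$ apart. Since $\gamma^{-k'}=\min(\gamma^{1-k},\gamma^{-y})$, their images are at most $\gamma(D\Delta+\varepsilon\gamma^{-k})$ apart. The ratio of the two distances is at most
$$\gamma\,\frac{D(1-1/\gamma)+\varepsilon}{D(1-1/\gamma)-\varepsilon}.$$
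For small $\varepsilon$, the $I_k$ are disjoint and both bounds are at most $\gamma^2=L_1$. Extend each $m_\pm(\cdot,y)$ to an $L_1$-Lipschitz map $[0,M]\to\mathbb I$. Then $m_\pm\in\mathcal G$.

*The law of the counts.* Consider the Markov chain $(\kappa_t,Y_t)$ on $\mathbb N^2$ with
$$\mathbb P(Y_t=y\mid\kappa_t=k)=\int_0^1p_{\psi_k(v)}(y)\,dv,\qquad\kappa_{t+1}=\max(\kappa_t-1,Y_t).$$
It is irreducible. The mean increment of $\kappa_t$ is bounded and tends to $-1$ as $k\to\infty$, so the chain is positive recurrent by Foster's criterion.

Draw $\kappa_0$ from the stationary law, let $U_0$ be independent and uniform on $[0,1]$, and start either INGARCH process at $\lambda_0=\psi_{\kappa_0}(U_0)$. Write $\lambda_t=\psi_{\kappa_t}(U_t)$ and $\mathcal H_t=\sigma(\kappa_0,Y_0,\dots,Y_{t-1})$. If $U_t$ is uniform given $\mathcal H_t$, then its distribution function given $\mathcal H_{t+1}$ is $F_{\kappa_t,Y_t}$. So $U_{t+1}$ is uniform given $\mathcal H_{t+1}$, for both signs. By induction, $(\kappa_t,Y_t)$ is the same stationary chain in both models, and both processes are stationary with the same $\pi$. Moreover,
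$$\mathcal L_\pi(m_+,m_-)=\varepsilon^2\,\mathbb E\big[\gamma^{-2\kappa_1}(2U_1-1)^2\big]=\tfrac13\varepsilon^2\,\mathbb E\gamma^{-2\kappa_0}>0.$$

*Ergodicity.* Fix $u$, and consider the bounded martingale $G_t=\mathbb P(U_0\le u\mid\mathcal H_t)$. Given $\mathcal H_t$, the variable $U_t$ is a strictly monotone function of $U_0$. So $\{U_0\le u\}$ equals $\{U_t\le G_t\}$ or $\{U_t\ge1-G_t\}$. At each of the infinitely many times with $\kappa_t=Y_t=0$, we therefore have
$$|G_{t+1}-G_t|=F_{0,0}(v)-v\quad\text{with } v=G_t\text{ or }v=1-G_t.$$
The continuous function $F_{0,0}(v)=(1-e^{-\varepsilon v})/(1-e^{-\varepsilon})$ exceeds $v$ on $(0,1)$. Hence $\lim G_t\in\{0,1\}$ almost surely, and $U_0$ is almost surely a function of $(\kappa_t,Y_t)_{t\ge0}$. By stationarity, $\{(\lambda_t,Y_t)\}$ is a factor of an ergodic chain, so it is ergodic.

Any estimator $\tilde m_n$ has the same law in both models, and
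$$\mathcal L_\pi(\tilde m_n,m_+)+\mathcal L_\pi(\tilde m_n,m_-)\ge\tfrac12\mathcal L_\pi(m_+,m_-).$$
It cannot be consistent in both. ∎

### Proof of Theorem 3.1

The upper bound is Theorem 2.3. It suffices to prove the two terms of the lower bound separately.

**Part 1: the term $(b_n/n)^{2/3}$.** Let $b=\lfloor b_n/30\rfloor$. By Stirling's formula,
$$p_\lambda(y)\ge n^{-1/20}\qquad(\lambda\in\mathbb I,\ y\le b+1).\tag{2}$$
Choose $K=2^k$ with $(n/b)^{1/3}\le K<2(n/b)^{1/3}$, and put $\varepsilon=D/(4K)$. Then $\varepsilon^2\asymp(b_n/n)^{2/3}$ and $K\le n^{1/3}$.

*The link functions.* Let $v(j)$ be the exponent of $2$ in $j$. Define $x_0<\dots<x_{K-1}$ by
$$x_j-x_{j-1}=4\varepsilon(1+v(j)),\qquad x_0+x_{K-1}=2a.$$
Since $v(K-j)=v(j)$, we have $x_{K-1-j}=2a-x_j$. Since $\sum_{j=1}^{K-1}v(j)=K-1-k$, all points $x_j\pm\varepsilon$ lie in $\mathbb I$.

A *table* is a map $\sigma\colon\{0,\dots,K-1\}\times\mathbb N\to\{\pm1\}$. For a table with $\sigma(\cdot,0)=-1$ and for $s=\pm1$, set
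$$m_\sigma(x_j+s\varepsilon,\,y)=\begin{cases}x_{K-1-j}-s\varepsilon,&y=0,\\ x_{\lfloor j/2\rfloor}+\sigma(j,y)\,s\varepsilon,&y\ge1.\end{cases}$$
Interpolate linearly between these points and extend by constants.

For $y=0$ the points are reflected about $a$. For $y\ge1$ we compare neighbouring points. The images of $x_j\pm\varepsilon$ are $2\varepsilon$ apart. The points $x_{j-1}+\varepsilon$ and $x_j-\varepsilon$ are $4\varepsilon v(j)+2\varepsilon$ apart. Their images are no further apart, because $x_{\lfloor j/2\rfloor}-x_{\lfloor(j-1)/2\rfloor}=4\varepsilon v(j)$ for odd and even $j$ alike. Thus $m_\sigma\in\mathcal G(M,1,L_2)$.

Let $P_\sigma$ be the law of the process with link function $m_\sigma$ started at $x_0+\varepsilon$. Then $\lambda_t=x_{J_t}+\varepsilon S^\sigma_t$, where $J_0=0$ and
$$J_{t+1}=\begin{cases}K-1-J_t,&Y_t=0,\\ \lfloor J_t/2\rfloor,&Y_t\ge1,\end{cases}\qquad S_t^\sigma=\prod_{r<t}\sigma(J_r,Y_r).$$
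The sequence $J_t$ is a function of the counts. We use the last formula for arbitrary tables. Let $Q$ be the law under which $Y_t$ has conditional intensity $x_{J_t}$. Let $\tau_1<\tau_2<\dots$ be the times of the non-zero counts.

**Lemma 5.5.** *Under $Q$ and under each $P_\sigma$, for any value of $J_0$, all $i\ge1$ and all $j$,*
$$K^{-1.1}\le\mathbb P(J_{\tau_{i+k}}=j\mid\mathcal F_{\tau_i})\le K^{-0.9}.$$

Call a table *rich* if $\sigma(j,\cdot)$ is non-constant on $\{1,\dots,b+1\}$ for at least $K/2$ values of $j$.

**Lemma 5.6.** *For large $n$, every rich table $\sigma$, every function $h$ with $|h|\le1$, and $n'\in\{n-1,n\}$,*
$$Q\Big\{\Big|\sum_{t=0}^{n'}S_t^\sigma\,h(J_t,Y_t)\Big|>n^{0.9}\Big\}\le e^{-\sqrt n}.$$

*The prior.* Let the entries $\sigma(j,y)$ with $1\le y\le b+1$ be independent uniform signs, and put $\sigma(j,y)=1$ for $y>b+1$. The loss will be incurred on the column $\theta=\sigma(\cdot,1)$. The other columns only mask $\theta$, in the spirit of random coding for the wire-tap channel (Wyner, 1975). We quantify this by the second moment method for mixtures (cf. Ingster and Suslina, 2003).

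Given $\theta$, let $\sigma'$ be an independent copy of $\sigma$. Each of the tables $\sigma$ and $\sigma\sigma'$ fails to be rich with conditional probability at most $2^{K-bK/2}$.

For positive intensities $\mu_t$ depending on past counts, the likelihood ratio of $Y_0,\dots,Y_n$ with respect to $Q$ is
$$\Lambda^\mu=\prod_{t=0}^n e^{x_{J_t}-\mu_t}(\mu_t/x_{J_t})^{Y_t}.$$
With $\mu_t^*=\mu_t\mu_t'/x_{J_t}$, direct multiplication gives
$$\Lambda^\mu\Lambda^{\mu'}=\Lambda^{\mu^*}\exp\Big\{\sum_{t=0}^n\frac{(\mu_t-x_{J_t})(\mu_t'-x_{J_t})}{x_{J_t}}\Big\}.\tag{3}$$
Take $\mu'=\mu$ and use the Cauchy–Schwarz inequality. If $|\mu_t-x_{J_t}|\le3\varepsilon$, the corresponding law $P^\mu$ satisfies
$$P^\mu(A)\le e^{Cn\varepsilon^2}Q(A)^{1/2}\qquad\text{for }A\in\sigma(Y_0,\dots,Y_n).\tag{4}$$

Now apply (3) to the intensities of $P_\sigma$ and $P_{\sigma'}$. The exponent is $\varepsilon^2\sum_tS_t^{\sigma\sigma'}/x_{J_t}$, and $|\mu_t^*-x_{J_t}|\le3\varepsilon$. The exponent never exceeds $4n\varepsilon^2/a\le bK/10$. If $\sigma\sigma'$ is rich, Lemma 5.6 bounds it by $2\varepsilon^2n^{0.9}/a$ outside an event of $Q$-probability at most $e^{-\sqrt n}$, to which (4) applies.

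Let $\bar\Lambda_\theta$ be the prior mean, given $\theta$, of the likelihood ratio of $P_\sigma$. Since $\varepsilon^2=n^{-2/3+o(1)}$, we obtain
$$\mathbb E_Q\bar\Lambda_\theta^2\le e^{2\varepsilon^2n^{0.9}/a}+e^{Cn\varepsilon^2-\sqrt n/2}+e^{bK/10}\,2^{K-bK/2}\le\exp(n^{1/4}).\tag{5}$$

*The loss.* For an estimator $\tilde m_n$, let $\hat\theta_j^s\in\{\pm1\}$ be the sign of $s\,(\tilde m_n(x_j+s\varepsilon,1)-x_{\lfloor j/2\rfloor})$, with ties broken arbitrarily. If $\hat\theta_j^s\ne\theta_j$, the error at $(x_j+s\varepsilon,1)$ is at least $\varepsilon$. Write $\hat\theta_j^s=\alpha_j+s\alpha_j'$ with $\alpha_j,\alpha_j'\in\{-1,0,1\}$, and put $N_j=\#\{t<n:J_t=j,\ Y_t=1\}$. Then
$$n\mathcal L_n(\tilde m_n,m_\sigma)\ge\frac{\varepsilon^2}2\Big(\sum_jN_j-\sum_jN_j\alpha_j\theta_j-\sum_{t<n}S_t^\sigma\,\theta_{J_t}\alpha'_{J_t}\mathbf 1\{Y_t=1\}\Big).\tag{6}$$
Each of the three sums is at most $n$ in absolute value. We examine them under the joint law of $\sigma$ and the data.

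The first sum has mean at least $c_1n$, where $c_1=\min_{\lambda\in\mathbb I}p_\lambda(1)>0$.

In the third sum, $(\theta_j\alpha_j')_j$ is one of $3^K$ vectors. For rich $\sigma$, Lemma 5.6 and (4) show that the sum exceeds $n^{0.9}$ in absolute value with probability at most $e^{Cn\varepsilon^2}(3^Ke^{-\sqrt n})^{1/2}=o(1)$. Its mean is therefore $o(n)$.

For the second sum, Lemma 5.5 gives
$$\mathbb E\sum_jN_j^2\le\sum_{i,i'\le n}\mathbb P(J_{\tau_i}=J_{\tau_{i'}})\le2kn+n^2K^{-0.9}=n^{1.7+o(1)}.$$
So $\sum_jN_j^2\le n^{1.72}$ with probability tending to one. Let $A$ be the event that this bound holds and $\sum_jN_j\alpha_j\theta_j>c_1n/2$. If the data have law $Q$ and $\theta$ is independent of them, Hoeffding's inequality bounds the probability of $A$ by $\exp(-cn^{0.28})$. The actual joint law of $\theta$ and the data has density $\bar\Lambda_\theta$ with respect to this product law. By (5) and the Cauchy–Schwarz inequality,
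$$\mathbb P(A)^2\le\exp(n^{1/4}-cn^{0.28})\to0.$$
The second sum thus has mean at most $c_1n/2+o(n)$.

By (6), the Bayes risk is at least $(c_1/4-o(1))\varepsilon^2$, uniformly in $\tilde m_n$. This completes Part 1.

**Part 2: the term $\eta/\log n$.** By Part 1 we may assume $n^{-2/3}\le\eta\le1$. All limits below are uniform in this range. Put $\varepsilon^2=D^2\eta/(4\log n)$. We use posterior matching again, now with the standard normal law, whose density and distribution function are $\phi$ and $\Phi$. The next lemma is a one-dimensional form of the contraction theorem of Caffarelli (2000).

**Lemma 5.7.** *Let $F$ be a distribution function on $\mathbb R$ with density $e^{-W}$, where $W\in C^2$ and $W''\le L^2$ for some $L>0$. Then $\Phi^{-1}\circ F$ is $L$-Lipschitz.*

Fix a non-decreasing $C^2$ function $\chi\colon\mathbb R\to[a/2,2a]$ with bounded derivatives that is the identity on $\mathbb I$. Let $w_y(z)=p_{\chi(a+\varepsilon z)}(y)$. Let $F_y$ have density proportional to $\phi w_y$, and put $T_y=\Phi^{-1}\circ F_y$. We have $-(\log\phi w_y)''\le1+C\varepsilon^2(1+y)$ and $B_n=o(\log n)$. By Lemma 5.7, $T_y$ is $(1+\eta)$-Lipschitz for all $y<B_n$.

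For each sign, define an auxiliary process by
$$Z_0\sim N(0,1),\qquad\mathbb P(Y_t=y\mid Z_0,Y_0,\dots,Y_{t-1})=w_y(Z_t),\qquad Z_{t+1}=\pm T_{Y_t}(Z_t).$$
As before, $Z_t$ is standard normal and independent of $Y_0,\dots,Y_{t-1}$. Both processes are therefore stationary, and their counts are i.i.d. with the same law. Define the measures
$$\nu(dz)=\phi(z)w_0(z)\,dz,\qquad\nu_n=\frac1n\sum_{t<n}\mathbf 1\{Y_t=0\}\,\delta_{Z_t}.$$

**Lemma 5.8.** *For both signs, $\mathbb E\sup_z|\nu_n(-\infty,z]-\nu(-\infty,z]|\to0$.*

For $y<B_n$, let $m_\pm(\lambda,y)$ be the projection of $a\pm\varepsilon T_y((\lambda-a)/\varepsilon)$ onto $\mathbb I$. For other $y$, put $m_\pm(\lambda,y)=a$. Then $m_\pm\in\mathcal G$. Start the INGARCH process at the projection of $a+\varepsilon Z_0$. It can be coupled with the auxiliary process so that the counts agree and $\lambda_t=a+\varepsilon Z_t$ up to time $n$, unless $|\varepsilon Z_t|>D$ or $Y_t\ge B_n$ for some $t\le n$. That event has probability at most $3(n+1)n^{-2}$.

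For $g\in\mathcal G$, let $\tilde g(z)=(g(a+\varepsilon z,0)-a)/\varepsilon$ on $[-1,1]$, and put
$$h^g_\pm=\min\{(\tilde g\mp T_0)^2,1\}\ \text{ on }[-1,1],\qquad h^g_\pm=0\ \text{ elsewhere}.$$
When the coupling succeeds, $\mathcal L_n(g,m_\pm)\ge\varepsilon^2\int h^g_\pm\,d\nu_n$. The functions $h_\pm^g$ are bounded by $1$ and are $8$-Lipschitz on $[-1,1]$. Integration by parts and Lemma 5.8 give
$$\mathbb E_\pm\mathcal L_n(\tilde m_n,m_\pm)\ge\varepsilon^2\Big(\mathbb E\int h_\pm^{\tilde m_n}\,d\nu-o(1)\Big).$$
The expectation on the right refers to the auxiliary counts, whose law does not depend on the sign. On $[-1,1]$ we have $h_+^g+h_-^g\ge\min(T_0^2,1)$, and $T_0(z)\to z$ as $\varepsilon\to0$. So the two risks add up to at least
$$\varepsilon^2\Big(e^{-a}\int_{-1}^1z^2\phi(z)\,dz-o(1)\Big)\ge\frac{c\,\eta}{\log n}.$$
This completes the proof of Theorem 3.1. ∎

## 6. Proofs of auxiliary results

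*Proof of Lemma 5.2.* Write $x'=(1-\alpha)u+\alpha u'$ with neighbouring knots $u<u'$ and $\alpha\in[0,1]$. Then
$$|g(x)-\bar g(x')|\le L\{(1-\alpha)|x-u|+\alpha|x-u'|\}.$$
The expression in braces equals $|x-x'|$ if $x\notin(u,u')$. Otherwise it is at most $\delta$. ∎

*Proof of Lemma 5.3.* Let $\delta=M/K$. For $y<B_n$, round the values of $g(\cdot,y)$ at the multiples of $\delta$ down to multiples of $\delta/n$, and interpolate linearly. Call the result $h(\cdot,y)$, and put $h(\cdot,y)=0$ for $y\ge B_n$. For each $y<B_n$, the first knot value has at most $Kn+1$ possibilities and each increment has at most $4n+3$. So at most $\exp(CKB_n\log n)$ functions $h$ arise. By Lemma 5.2,
$$|g(x,y)-h(x',y)|\le(1+\eta)\max\{|x-x'|,\delta\}+\delta/n\qquad(y<B_n).\tag{7}$$

Let $T=\lfloor1/\eta\rfloor$, with $T=\infty$ if $\eta=0$. A predictor in $F_K$ starts at a multiple of $\delta$ and iterates one of the functions $h$. At each of the times $T,2T,\dots$ up to $n$, it then adds a prescribed element of $\{0,\pm\delta,\dots,\pm6\delta\}$ and projects onto $[0,M]$. There are at most $2n\eta$ such times, which gives the bound on $\#F_K$.

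Fix a point of $\Omega_n$ and a pair $(g,z)$. Choose the starting value within $\delta$ of $z$. By (7), an error of at most $\delta$ grows in $i\le\min(T,n)$ steps to at most
$$(1+\eta)^i(\delta+i\delta/n)\le2e\delta<6\delta.$$
At each multiple of $T$, one of the admissible corrections brings the error back to at most $\delta$. ∎

*Proof of Lemma 5.4.* We use a coupling of the kind employed by Neumann (2011) and Doukhan and Neumann (2019). Run two copies of the process so that their counts at time $t$ agree with conditional probability $e^{-|\lambda_t-\lambda_t'|}$. While the counts agree, the distance between the intensities shrinks by the factor $\rho$ at each step. Let $\tau$ be the number of steps up to and including the first disagreement. For all starting values,
$$\mathbb P(\tau=i+1)\le M\rho^i,\qquad\mathbb P(\tau=\infty)\ge e^{-M/(1-\rho)}.$$
So there are $s>1$ and $\kappa<1$, depending on $M$ and $\rho$, with $\mathbb E[s^\tau;\tau<\infty]\le\kappa$. By the strong Markov property, a disagreement at or after time $i$ has probability at most $s^{-i}\kappa/(1-\kappa)$.

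Take one copy to be stationary. For $q=\lceil C\log n\rceil$ with $C$ large, and $X_t=(g-m)^2(\lambda_t,Y_t)$, it follows that
$$\mathbb E[X_t\mid\mathcal F_{t-q}]\ge\mathcal L_\pi(g,m)-C/n\qquad(t\ge q,\ g\in\mathcal G).$$
Use $e^{-x}\le1-x/2$ for $x=X_t/M^2\in[0,1]$, and condition successively along each residue class modulo $q$. Combining the classes by Hölder's inequality gives, for $n\ge2q$,
$$\mathbb E\exp\Big\{\frac{n}{qM^2}\Big(\frac14\mathcal L_\pi(g,m)-\mathcal L_n(g,m)\Big)\Big\}\le C.$$

Let $\delta=r_n^{1/2}$. The $1$-Lipschitz self-maps of $[0,M]$ have uniform $\delta$-entropy $O(1/\delta)$ (Kolmogorov and Tikhomirov, 1959). So $\mathcal G$ contains a $\delta$-net $\mathcal N$ for the uniform norm on $\{y<B_n\}$ with $\log\#\mathcal N\le CB_n/\delta$. By Jensen's inequality,
$$\mathbb E\max_{g'\in\mathcal N}\{\mathcal L_\pi(g',m)-4\mathcal L_n(g',m)\}\le\frac{CqB_n}{n\delta}\le Cr_n.$$
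If $g'\in\mathcal N$ is within $\delta$ of $g$, then
$$\mathcal L_\pi(g,m)\le2\mathcal L_\pi(g',m)+2\delta^2+2M^2n^{-2},\qquad\mathcal L_n(g',m)\le2\mathcal L_n(g,m)+2\delta^2+2M^2\mathbf 1_{\Omega_n^c}.$$
The claim follows from these three bounds. ∎

*Proof of Lemma 5.5.* Let $d_1,\dots,d_k$ be the binary digits of $j$, the most significant first. Represent $j$ by its Gray code $(d_1,\,d_1+d_2,\,\dots,\,d_{k-1}+d_k)$ modulo $2$. The map $j\mapsto K-1-j$ flips the first Gray digit only. The map $j\mapsto\lfloor j/2\rfloor$ shifts the Gray digits to the right and inserts a zero. The Gray code of $J_{\tau_{i+k}}$ therefore lists the parities of the lengths of the $k$ runs of zeros between $\tau_i,\dots,\tau_{i+k}$.

Group the times following a non-zero count into consecutive pairs. Given that the run reaches a pair, the next non-zero count falls on its first member with probability $q_1$ and on its second with probability $(1-q_1)q_2$. Here $q_1,q_2$ are of the form $1-e^{-\lambda}$ with $\lambda\in[0.99a,1.01a]$ and $a\le0.01$. The ratio of the two probabilities lies in $[0.96,1.04]$. Summing over pairs, each parity has conditional probability in $[0.48,0.52]\subset[2^{-1.1},2^{-0.9}]$. Multiplying $k$ such probabilities proves the lemma. ∎

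*Proof of Lemma 5.6.* Write $S_t=S_t^\sigma$ and $\beta=1-1/n$, and let $\mathbb E_j$ refer to $Q$ with $J_0=j$. Put
$$V(j)=\mathbb E_j\sum_{t\ge0}\beta^tS_th(J_t,Y_t),\qquad\tau=\tau_{k+1}+1.$$
We have $\mathbb E_j\tau\le Ck$. By the strong Markov property,
$$|V(j)|\le Ck+\big|\mathbb E_j[\beta^\tau S_\tau V(J_\tau)]\big|.$$
Condition on all indicators $\mathbf 1\{Y_t\ge1\}$. They determine $\tau$ and the sequence $J_t$, and hence all intensities under $Q$. Given the indicators, the non-zero counts are independent with zero-truncated Poisson laws.

If $\sigma(J_{\tau_{k+1}},\cdot)$ is non-constant on $\{1,\dots,b+1\}$, then by (2) the conditional mean of $S_\tau$ is at most $1-2n^{-1/20}$ in absolute value. By richness and Lemma 5.5, this case has probability at least $\frac12K^{-0.1}\ge\frac12n^{-1/30}$. Thus
$$\|V\|_\infty\le Ck+(1-n^{-1/12})\|V\|_\infty,$$
and $\|V\|_\infty\le n^{0.1}$ for large $n$.

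By the definition of $V$, the variables
$$S_th(J_t,Y_t)+\beta S_{t+1}V(J_{t+1})-S_tV(J_t)$$
are martingale differences, and they are bounded by $3n^{0.1}$. Their sum over $t\le n'$ differs from $\sum_{t\le n'}S_th(J_t,Y_t)$ by at most $4n^{0.1}$. The Azuma–Hoeffding inequality bounds the probability in the lemma by $2\exp(-cn^{0.6})\le e^{-\sqrt n}$. ∎

*Proof of Lemma 5.7.* Let $f=e^{-W}$. Fix $x$, and put $z=W'(x)/L$ and $v=\Phi^{-1}(F(x))$. Taylor's formula gives $f(x+u)\ge f(x)\phi(z+Lu)/\phi(z)$. Integrating over $u<0$ and over $u>0$, we find
$$\frac{f(x)}L\le\min\Big\{\Phi(v)\frac{\phi(z)}{\Phi(z)},\ \Phi(-v)\frac{\phi(-z)}{\Phi(-z)}\Big\}.$$
The ratio $\phi/\Phi$ is decreasing. So the first entry is at most $\phi(v)$ if $v\le z$, and the second is at most $\phi(v)$ if $v\ge z$. Hence $(\Phi^{-1}\circ F)'(x)=f(x)/\phi(v)\le L$. ∎

*Proof of Lemma 5.8.* Fix $z$. Put $X_t=\mathbf 1\{Z_t\le z,\,Y_t=0\}$, $\ \mathcal H_t=\sigma(Y_0,\dots,Y_{t-1})$ and $G_t=\mathbb P(Z_0\le z\mid\mathcal H_t)$. For $t\ge1$, the variable $X_t$ is independent of $\mathcal H_t$, so
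$$|\mathrm{cov}(X_0,X_t)|\le\mathbb E\big|X_0-\mathbb E[X_0\mid\mathcal H_t]\big|\le2\,\mathbb E[G_t(1-G_t)].$$

Given $\mathcal H_t$, the event $\{Z_0\le z\}$ says that $Z_t$ lies in a half-line $A$ of normal probability $G_t$. On $\{Y_t=0\}$, Bayes' formula and $w_0\le1$ give
$$|G_{t+1}-G_t|\ge G_t(1-G_t)\,\big|\mathbb E[w_0(Z)\mid Z\in A]-\mathbb E[w_0(Z)\mid Z\notin A]\big|,$$
where $Z$ is standard normal and $A$ is held fixed. The function $w_0$ is non-increasing, with $w_0'\le-e^{-2a}\varepsilon$ on $[-1,1]$. If the endpoint of $A$ is non-negative, the last factor is at least $\Phi(-1)(w_0(-1)-w_0(0))$. Otherwise it is at least $\Phi(-1)(w_0(0)-w_0(1))$. In both cases it is at least $c\varepsilon$.

Since $\mathbb P(Y_t=0\mid\mathcal H_t)\ge e^{-2a}$ and $G_t$ is a martingale in $[0,1]$,
$$1\ge\sum_{t<n}\mathbb E(G_{t+1}-G_t)^2\ge c\varepsilon^2\sum_{t<n}\big(\mathbb E[G_t(1-G_t)]\big)^2.$$
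By stationarity and the Cauchy–Schwarz inequality, $\mathrm{var}(\nu_n(-\infty,z])\le C/(\varepsilon\sqrt n)\to0$, uniformly in $z$. The mean of $\nu_n(-\infty,z]$ is $\nu(-\infty,z]$, and $\nu$ has density at most $\phi$. Apply the variance bound at finitely many normal quantiles and at $z=\infty$, and use monotonicity in between. ∎
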